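\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Rmm}{\mathfrak{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Run}{\textsc{Run}}
\newcommand{\Push}{\textsc{Push}}
\newcommand{\Mask}{\textsc{Mask}}
\newcommand{\Shuffle}{\textsc{Shuffle}}
\newcommand{\Select}{\textsc{Select}}

\title{Randomization Does Not Rescue Backward Induction\\ in Adversarial MDPs}
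\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We measure the regret that is lost by computing policies backward in episodic adversarial MDPs with known dynamics and full information. Write \(H\) for the horizon and \(S\), \(A\), \(K\) for the numbers of states, actions and episodes. An algorithm is \emph{downstream-dependent} if its policy at each layer ignores the transitions of earlier layers. Schlisselberg, Cohen and Mansour asked for such an algorithm with \(\widetilde O(H\sqrt K)\) regret. We prove that none exists, even if all layers share unlimited randomness. With two actions and \(\log S=\operatorname{polylog}(H)\), every such algorithm has regret at least \(H^{3/2-o(1)}\sqrt K\). The bound survives when the algorithm receives, before each episode, \(S^{1-\varepsilon}\) bits of arbitrary advice about the entire MDP.

More generally, we allow each layer to look \(w\) layers upstream. For \(S\) at least quasi-polynomial in \(H\) and \(K\) large, we show that the optimal regret is
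\[
H\sqrt{K\min\Bigl\{H\log A,\ \tfrac{H}{w+1}\log(SA)\Bigr\}}
\]
up to a factor \(H^{o(1)}\). The upper bound comes from an algorithm that interpolates between policy optimization and mirror descent over occupancy measures.
\end{abstract}

\section{Introduction}

Algorithms for adversarial MDPs fall into two families. Occupancy-measure methods such as O-REPS \citep{zimin} solve one convex program over all layers. With known dynamics and full information, they attain \(O(H\sqrt{K\log(SA)})\) regret. Policy optimization \citep{evendar} and follow-the-perturbed-leader (FTPL; \citealp{kalai}) instead use backward induction, so the policy at a layer never reads the transitions that precede it. For a fixed reward function this restriction is free, by Bellman's principle of optimality. We ask what it costs when the rewards are adversarial.

\citet{scm} isolated the restriction and named it \emph{downstream dependence}. They showed how to run any known-dynamics algorithm with this property on an estimated model. They also gave a downstream-dependent algorithm, VOPO, with regret \(O(\sqrt{H^3K\log A})\). Their main open problem is to improve this to \(\widetilde O(H\sqrt K)\), which would make their reduction minimax optimal. They suggest FTPL and state-dependent learning rates as candidates. Their own lower bound matches VOPO only when \(S\) is exponential in \(H\). In that regime no algorithm does better, so the bound does not separate the two families.

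We answer the question negatively, with no assumption on the form of the update. The learner may be computationally unbounded, may read the past rewards of every layer, and may correlate its choices through a seed shared by all layers. The shared seed is the main difficulty. It is what FTPL uses, and it allows the layers to agree on preferences that an oblivious adversary cannot know. Table~\ref{tab:main} compares our bounds with the earlier ones, and Theorem~\ref{thm:lower} is the general statement.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\hline
Result & Learners & States & Regret\\
\hline
\citet{zimin} & O-REPS & any & \(O(H\sqrt{K\log S})\)\\
\citet{scm} & VOPO & any & \(O(H^{3/2}\sqrt K)\)\\
\citet{scm} & all & \(\log S\ge H\) & \(\Omega(H^{3/2}\sqrt K)\)\\
This work & all downstream-dependent & \(\log S\ge H^{\varepsilon}\) & \(\Omega_\varepsilon(H^{3/2}\sqrt K)\)\\
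This work & all downstream-dependent & \(\log S\ge \log^4H\) & \(\ge H^{3/2-o(1)}\sqrt K\)\\
This work & all downstream-dependent & \(S\ge H^2\) & \(\ge e^{\Omega(\log^{1/3}H)}H\sqrt K\)\\
\hline
\end{tabular}
\caption{Expected regret with known dynamics, full information, two actions and \(K\ge H^3\). All lower bounds allow shared randomness.}
\label{tab:main}
\end{table}

We then ask how much upstream information is needed to remove the loss, and measure it in two ways. A \emph{look-back} of \(w\) layers saves a factor of about \(\sqrt w\), so the unrestricted rate requires looking back \(H^{1-o(1)}\) layers. \emph{Advice} has a threshold. With two actions, \(S^{1-\varepsilon}\) bits per episode do not improve the exponent \(3/2\), while \(S\) bits suffice to run O-REPS.

The lower bound uses the same property as the reduction of \citet{scm}: a downstream-dependent policy cannot overfit the sampling noise of an empirical model. We choose the true MDP to be an empirical model of an idealized one. The learner then performs as it would in the idealized MDP, while the comparator exploits the sample.

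\paragraph{Summary of contribution.}
\begin{itemize}
\item We rule out \(\widetilde O(H\sqrt K)\) regret for all randomized downstream-dependent algorithms, and show that VOPO's horizon exponent is optimal in this class (Corollary~\ref{cor:dd}). The class contains policy optimization with arbitrary adaptive learning rates, and FTPL with arbitrary noise that may depend on past rewards.
\item We give an algorithm with look-back \(w\) and regret at most \(H\sqrt{2K\lceil H/(w+1)\rceil\log(SA)}\) (Theorem~\ref{thm:upper}).
\item We determine the optimal regret as a function of the look-back up to a factor \(H^{o(1)}\), for any amount of advice up to \(S^{1-\varepsilon}\) bits per episode (Theorem~\ref{thm:char}).
\end{itemize}

\subsection{Related Work}

\paragraph{Downstream dependence and unknown dynamics.}
The Profiles argument of \citet{zcld} uses the fact that, for fixed sample counts, a value function computed backward is independent of the transition samples at earlier layers. \citet{tiapkin} brought this argument to adversarial rewards, and \citet{scm} obtained the leading term \(\widetilde O(\sqrt{H^3SAK})\). The minimax term \(\widetilde O(H\sqrt{SAK})\) has since been attained by other methods, even with bandit feedback \citep{ltb,zhang}. Those results do not decide whether backward induction can be optimal. Our Lemma~\ref{lem:sim} uses the independence behind Profiles to prove a lower bound.

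\paragraph{Horizon dependence of local methods.}
\citet{scm} sketch an obstruction for per-state mirror descent with a common learning rate. With bandit feedback, \citet{lta} remove the extra horizon factor of policy optimization by using regularized \(Q\)-functions. Their loss estimates divide by occupancy measures, so they read upstream transitions. Our upper bound applies their recursion, which is related to that of \citet{neu}, to blocks of layers. \citet{levy} prove a lower bound for a different class of local algorithms, which learn from trajectory returns.

\paragraph{Online combinatorial optimization.}
Mirror descent over marginals \citep{koolen} can be polynomially better than exponential weights over all combinatorial actions \citep{audibert}; see also \citet{fan}. These separations concern a specified update rule. Ours constrains only the information available at each layer.

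\section{Setting}

We use the layered model of \citet{scm}. The states are partitioned into layers \(\cS_1=\{s_1\},\cS_2,\dots,\cS_H\), with at most \(S\) states in total. The action set \(\cA\) has \(A\ge2\) elements. We write \(P_h\) for the transition function out of layer \(h\), and \(Pf(s,a)=\sum_{s'}P(s'\mid s,a)f(s')\). An oblivious adversary fixes reward functions \(r_1,\dots,r_K\) with values in \([0,1]\), and \(r_k\) is revealed in full after episode \(k\). If \(V_k^\pi\) is the expected total reward of \(\pi\) under \(r_k\), and the learner plays \(\pi_k\), then
\[
\mathrm{Regret}_K=\max_{\pi}\sum_{k=1}^K V_k^\pi-\sum_{k=1}^K V_k^{\pi_k},
\]
where the maximum is over Markov policies. Logarithms are natural unless a base is shown.

\begin{definition}\label{def:learner}
Let \(0\le w<H\) and \(b\ge0\) be integers. A \emph{\((w,b)\)-learner} knows \(K\), the layers and the action set, and draws one random seed \(\omega\). Before episode \(k\) it receives an advice string \(\alpha_k\in\{0,1\}^b\), which may be any function of \((\omega,P,r_1,\dots,r_{k-1})\). At layer \(h\) it samples its action from a distribution that may be any function of
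\[
k,\quad h,\quad \omega,\quad \alpha_k,\quad r_1,\dots,r_{k-1},\quad (P_{h'})_{h'\ge h-w},\quad (s_{h'})_{h-w\le h'\le h},
\]
where the \(s_{h'}\) are states visited in the current episode. The designer of the learner chooses all of these functions, including the advice.
\end{definition}

Let \(\Rmm_{w,b}=\Rmm_{w,b}(H,S,A,K)\) be the infimum, over \((w,b)\)-learners, of the worst-case value of \(\E_\omega[\mathrm{Regret}_K]\). The worst case is over MDPs and reward sequences. Throughout,
\[
L\coloneqq\frac{H}{w+1}.
\]

Every downstream-dependent known-dynamics algorithm, randomized or not, is a \((0,0)\)-learner. Examples are VOPO, and FTPL computed by backward induction, with its perturbations generated from \(\omega\) and the past rewards. The seed can also simulate past trajectories, so the advice may be any \(b\)-bit summary of past experience.

\section{Hiding the Comparator from Backward Induction}\label{sec:hard}

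We construct a random MDP in which the learner repeatedly chooses between two strings, called \emph{words}. One fixed policy always takes the safe word. The information that identifies this word is stored in transitions that the choosing layer cannot read.

\subsection{The Obstacle of Shared Randomness}

This subsection is informal. Suppose that a state displays a left word and a right word, in an order determined by an upstream transition. For \(T\) episodes, carrying the left word to the end of the episode costs an extra \(\Theta(H/\sqrt T)\). This gap is too small to detect in noisy rewards, so a learner that cannot tell the words apart loses \(\Theta(H\sqrt T)\). The adversary then forces the right word at this choice and repeats the attack at another one. With \(m=\Theta(H)\) choices and \(T=K/m\), the total loss would be \(\Theta(H^{3/2}\sqrt K)\).

Recording all \(m\) outcomes takes exponentially many states, so the output of one choice must be an input to another. A shared seed now helps the learner. The layers can agree on a random ranking of all words and always keep the higher-ranked one, as in min-wise hashing \citep{broder}. A right word that has won many comparisons will almost always beat a new left word. More generally, the layers that produce a word can try to mark it for later layers.

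We erase such marks by masking each word with a secret table, in the manner of a one-time pad. A mask adds one symbol to the word, so we arrange the choices in a shallow tree. The costly word must then survive one free choice for each left edge on its path to the root. We show that each of these choices reduces its survival probability by at most a factor \(e\), in a geometric-mean sense. It remains to take a tree with many leaves, small depth and few left edges on each path.

\subsection{The Hard Instance}

An \emph{\((m,t,u)\)-tree} is a rooted tree in which each internal node \(v\) has a left child \(v^-\) and a right child \(v^+\). It has \(m+1\) leaves, depth at most \(t\), and at most \(u\) left edges on each root-to-leaf path. Its leaves are numbered \(1,\dots,m+1\) from left to right. Fix such a tree with \(m,t,u\ge1\), fix an integer \(d\ge1\), and set
\begin{equation}\label{eq:params}
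B=\bigl\lceil(48\,md(t+2)e^u)^4\bigr\rceil,\qquad
M=\lceil64e^{2u}\rceil(b+1),\qquad
n=B^{d(t+2)^2}.
\end{equation}
We assume
\begin{equation}\label{eq:assume}
d\le(w+1)\lfloor\log_2A\rfloor,\qquad 14m(w+1)\le H,\qquad S\ge HMn,\qquad K\ge dmH^2.
\end{equation}

\paragraph{Words and secrets.}
The words of node \(v\) form the group \(X_v=\Z_B^{\,t+1-\mathrm{depth}(v)}\). If \(v\) is not the root, the words of its parent are therefore \(\Z_B\times X_v\). The MDP has \(M\) \emph{lanes}, one of which is visited in each episode. Each lane has \(d\) \emph{tracks}, which run simultaneously. Lanes serve to defeat advice, and tracks give the dependence on \(\log A\) and \(\log S\). The case \(M=d=1\) shows the main idea.

Every track of every lane has its own \emph{secrets}:
\begin{itemize}
\item a word \(y_\ell\in X_\ell\) for each leaf \(\ell\);
\item a mask table \(F_v:\Z_B\to X_v\) for each non-root node \(v\);
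\item an order table \(\sigma_v:\Z_B\to\{0,1\}\) for each internal node \(v\).
\end{itemize}
All leaf words and table entries are independent and uniform. They are drawn once, before the first episode.

\paragraph{Dynamics.}
The first transition enters a uniformly random lane. Each of its \(d\) tracks starts with an empty stack, and the tracks execute Algorithm~\ref{alg:run} on the root in lockstep. The values \(z\), called \emph{nonces}, are the randomness of the transitions. They are independent across steps, tracks and episodes.

\begin{algorithm}[h]
\caption{\(\Run(v)\): the dynamics of one track}
\label{alg:run}
\begin{algorithmic}[1]
\IF{\(v\) is a leaf}
\STATE \(\Push(v)\): put \(y_v\) on the stack.
\ELSE
\FOR{\(v'=v^-\) and then \(v'=v^+\)}
\STATE \(\Run(v')\).
\STATE \(\Mask(v')\): draw \(z\in\Z_B\) uniformly and replace the top word \(x\) by \((z,\,x+F_{v'}(z))\).
\ENDFOR
\STATE \(\Shuffle(v)\): remove the two masked words \(x^-,x^+\) and draw \(z\in\Z_B\) uniformly. Put the \emph{menu} \((z,c_0,c_1)\) on the stack, where \(c_{\sigma_v(z)}=x^-\) and \(c_{1-\sigma_v(z)}=x^+\).
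\STATE \(\Select(v)\): read a bit \(a\) from the learner and replace the menu by \(c_a\).
\ENDIF
\end{algorithmic}
\end{algorithm}

Each \Push, \Mask{} and \Shuffle{} step takes one layer and ignores the action. A \Select{} step takes \(2w+1\) layers. The first \(w\) copy the state and ignore the action. In the other \(w+1\), each action is read as \(\lfloor\log_2A\rfloor\) bits through a fixed surjection. The first \(d\) bits, one for each track, are kept in the state until the last layer carries out the selections. No transition of a \Select{} step depends on a secret.

The entry into a lane and these steps occupy \(2+m(2w+5)\le H/2\) layers. The remaining \(H_0\ge H/2\) layers are \emph{payoff layers}, in which the lane and the \(d\) final words stay unchanged.

The shape of the stacks depends only on the layer. Each layer contains all states of its shape, reachable or not, so the state space does not depend on the secrets. A stack holds at most \(t+1\) words of at most \(t+1\) symbols each, and at most one further nonce. Counting also the stored bits, each lane has at most \(n\) states per layer. Hence there are at most \(HMn\le S\) states.

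\paragraph{Phases.}
Let \(T=\lfloor K/(dm)\rfloor\) and \(\Delta=1/(4\sqrt T)\). By \eqref{eq:assume}, \(H_0\Delta\le1\). The first \(dmT\) episodes are divided into phases of length \(T\), indexed by \((i,\ell)\in[d]\times[m]\) in lexicographic order. In any remaining episodes all rewards equal one.

In phase \((i,\ell)\) we use the following terms in every lane.
\begin{itemize}
\item A node of track \(i'\) is \emph{exposed} if \(i'<i\), or if \(i'=i\) and its subtree contains one of the leaves \(1,\dots,\ell\).
\item An internal node is \emph{closed} if its right child is exposed.
\item The \emph{hidden tables} are the mask tables of nodes that are not exposed, and the order tables of nodes that are not closed.
\end{itemize}
An exposed or closed node remains so in later phases. In track \(i\), a proper ancestor of \(\ell\) is closed exactly when \(\ell\) lies in its right subtree. Let \(\cO\) be the set of the other proper ancestors of \(\ell\). Since \(\ell\) is not the last leaf, \(1\le|\cO|\le u\).

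\paragraph{Rewards.}
The map \((z,c)\mapsto c-F_v(z)\) undoes \(\Mask(v)\). Fix an episode \(k\) of phase \((i,\ell)\). For lane \(j\), compose these maps in track \(i\) along the path from the root to \(\ell\), obtaining
\(\chi^j:X_{\mathrm{root}}\to X_\ell\).
The \emph{target} \(y^j\) is the leaf word \(y_\ell\) of that track. Given the secrets, draw noise variables
\[
\xi_k^j(y)\sim\mathrm{Bernoulli}\bigl(\tfrac12+\Delta\,\mathbf 1[y=y^j]\bigr),\qquad y\in X_\ell,
\]
independently over \(k\), \(j\) and \(y\). The reward \(r_k\) equals one, with two exceptions.
\begin{itemize}
\item In the last layer of \(\Select(v)\), the reward is zero if there is a track in which \(v\) is closed and the selected bit equals \(\sigma_v(z)\), where \(z\) is the nonce of that track's menu. We call this a \emph{penalty}.
\item In a payoff layer of lane \(j\), the reward is \(1-\xi_k^j(\chi^j(x))\), where \(x\) is the final word of track \(i\). We call the event \(\chi^j(x)=y^j\) a \emph{hit}.
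\end{itemize}
The comparator \(\pi^\star\) selects the bit \(1-\sigma_v(z)\), and hence the right word, from every menu. It is a fixed Markov policy and is never penalized.

\subsection{The Loss in One Episode}\label{sec:episode}

Fix a \((w,b)\)-learner and an episode \(k\) of phase \((i,\ell)\). The construction has two properties that limit what the learner knows.
\begin{itemize}
\item[(I1)] Fix an advice string \(\alpha\). The learner's behavior in \(\Select(v)\) is a kernel \(\pi_v^\alpha(\cdot\mid s)\) from the state \(s\) at the start of that step to \(\{0,1\}^d\). This kernel is determined by the seed, the past rewards, and the secrets that the dynamics use after \(\Select(v)\). Indeed, the \(w\) copying layers keep the look-back of every relevant action inside the step.
\item[(I2)] The past rewards and the maps \(\chi^j\) are determined by the past noise and the tables that are not hidden. The law of the noise depends only on leaf words. Therefore the entries of the hidden tables remain independent and uniform given the seed, the past noise and all other secrets.
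\end{itemize}

For each \(\alpha\) we define two processes. The \emph{real process} follows the dynamics above and samples the selection bits from \(\pi_v^\alpha\). It then overwrites the bit by \(1-\sigma_v(z)\) in every track where \(v\) is closed. The \emph{ideal process} is the same, except that each look-up of a hidden table by the dynamics returns a fresh uniform value. The kernels \(\pi_v^\alpha\) and the definition of a hit are identical in the two processes.

Let \(J^\alpha\) and \(\widetilde J^\alpha\) be the probabilities of a hit in the real and ideal processes. They are functions of the seed, the secrets and the past noise. Appendix~\ref{apx:hard} proves three inequalities:
\begin{align}
\E\bigl[V_k^{\pi^\star}-V_k^{\pi_k}\bigr]&\ge H_0\Delta\Bigl(\E\min_\alpha J^\alpha-\frac1B\Bigr),\label{eq:hits}\\
\E\max_\alpha\bigl(\widetilde J^\alpha-J^\alpha\bigr)&\le\frac{e^{-u}}{16},\label{eq:sim}\\
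\E\min_\alpha\widetilde J^\alpha&\ge\frac58\,e^{-u}.\label{eq:ideal}
\end{align}
The first holds because a penalty costs at least as much as a hit, and the comparator rarely hits (Lemma~\ref{lem:hits}). The second holds because everything downstream of a hidden table is independent of it (Lemma~\ref{lem:sim}). The third holds because, in the ideal process, the target meets a uniformly random opponent in a random order at each node of \(\cO\) (Lemmas~\ref{lem:survive} and~\ref{lem:posterior}).

\begin{theorem}[Generic lower bound]\label{thm:generic}
If an \((m,t,u)\)-tree exists and \eqref{eq:assume} holds, then
\[
\Rmm_{w,b}\ge\frac{e^{-u}}{23}\,H\sqrt{dmK}.
\]
\end{theorem}
\begin{proof}
Since \(1/B\le e^{-u}/16\), inequalities \eqref{eq:hits}--\eqref{eq:ideal} give an expected loss of at least \(H_0\Delta e^{-u}/2\) in each of the first \(dmT\) episodes. The later episodes contribute zero. Using \(H_0\ge H/2\) and \(T\ge K/(2dm)\), the total is at least
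\[
\frac{e^{-u}}{16}H\,dm\sqrt T\ge\frac{e^{-u}}{16\sqrt2}H\sqrt{dmK}.
\]
The secrets and the noise are independent of \(\omega\). Hence some fixed MDP and reward sequence give at least this expected regret.
\end{proof}

\section{Downstream-Dependent Learners}\label{sec:lower}

For every \(m\) and \(u\) there is an \((m,t,u)\)-tree with \(t\le u(m+1)^{1/u}\) (Lemma~\ref{lem:tree}). Increasing \(u\) thus reduces the number of states quickly, at the cost of the factor \(e^{-u}\) in the regret. Taking \(m\) proportional to \(L\) gives the following bound.

\begin{theorem}[Lower bound]\label{thm:lower}
Let \(L\ge16\) and \(K\ge H^3\log A\). Let \(u\) be an integer with \(1\le u\le\log L\), and let \(\Lambda\ge1\) satisfy
\[
S\ge(b+1)He^{\Lambda}
\qquad\text{and}\qquad
\Lambda\ge\Gamma\coloneqq220\,u^2L^{2/u}\log(L\Lambda).
\]
Then
\[
\Rmm_{w,b}\ge\frac{e^{-u}}{200}\,H\sqrt{K\min\Bigl\{H\log A,\ \frac{L\Lambda}{\Gamma}\Bigr\}}.
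\]
\end{theorem}

Three choices of \(u\) give the last three rows of Table~\ref{tab:main}.

\begin{corollary}[The cost of downstream dependence]\label{cor:dd}
Fix \(\varepsilon\in(0,1)\). Let \(H\) be sufficiently large in terms of \(\varepsilon\), and let \(K\ge H^3\log A\).
\begin{enumerate}
\item[(a)] If \(A\le e^H\), \(\log S\ge H^\varepsilon\log A\) and \(b\le S^{1-\varepsilon}\), then
\(\Rmm_{0,b}=\Theta_\varepsilon\bigl(\sqrt{H^3K\log A}\bigr)\).
\item[(b)] If \(A=2\), \(\log S\ge\log^4H\) and \(b\le S^{1-\varepsilon}\), then
\(\Rmm_{0,b}\ge H^{3/2-O(1/\log\log H)}\sqrt K\).
\item[(c)] If \(A=2\) and \(S\ge H^2\), then
\(\Rmm_{0,0}\ge\exp\bigl(c\log^{1/3}H\bigr)H\sqrt K\) for a universal \(c>0\).
\end{enumerate}
\end{corollary}

Both statements are proved in Appendix~\ref{apx:params}. Part (a) shows that VOPO is optimal in its class up to a constant, in a regime where O-REPS can be polynomially better. At the threshold of part (b), O-REPS has regret \(O(H\sqrt K\log^2H)\), so the separation is \(H^{1/2-o(1)}\). Part (c) excludes \(\widetilde O(H\sqrt K)\) even on MDPs of polynomial size.

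Lower-order terms do not change these conclusions. Suppose that a downstream-dependent algorithm had regret \(\widetilde O(H^{\gamma}\sqrt K+\operatorname{poly}(H,S,A))\) with \(\gamma<3/2\). Apply part (b) with \(\log S=\Theta(\log^4H)\), and with \(K\) a sufficiently large fixed power of \(S\). The additive term is then negligible and all logarithmic factors are \(H^{o(1)}\), a contradiction.

\section{Look-Back and Advice}\label{sec:lookback}

\subsection{Look-Back}

We match the lower bound by running O-REPS inside blocks of layers and backward induction between the blocks. Partition the layers into \(\lceil L\rceil\) consecutive blocks of at most \(w+1\) layers each.

Consider a block \(I\) with last layer \(h_I\), and a state \(s\) in its first layer. Let \(\cQ_s\) be the polytope of tuples \(q=(q_h)_{h\in I}\) of state-action distributions generated by Markov policies started at \(s\). We omit coordinates that vanish on all of \(\cQ_s\). Define
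\[
D(q,q')=\KL(q_{h_I}\,\|\,q'_{h_I})+\frac1{w+1}\sum_{h\in I}\KL(q_h\,\|\,q'_h).
\]
This is the Bregman divergence of the correspondingly weighted negative entropy, which we denote by \(\psi\). The last layer has the larger weight because it carries the continuation value, whose scale is \(H\).

\begin{algorithm}[h]
\caption{Blockwise O-REPS}
\label{alg:block}
\begin{algorithmic}[1]
\STATE \textbf{Input:} \(\eta>0\). For each state \(s\) in the first layer of a block, let \(q_1^s\) minimize \(\psi\) over \(\cQ_s\).
\FOR{\(k=1,\dots,K\)}
\STATE On entering a block at \(s\), follow the policy induced by \(q_k^s\) until the block ends.
\STATE Observe \(r_k\), and set \(U_k=0\) after the horizon.
\FOR{each block \(I\), from last to first, and each \(s\) in its first layer}
\STATE Let \(q_{k+1}^s\) attain
\(\displaystyle U_k(s)=\max_{q\in\cQ_s}\Bigl\{\langle q,r_k\rangle+\langle q_{h_I},PU_k\rangle-\tfrac1\eta D(q,q_k^s)\Bigr\}\).
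\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

A decision in a block uses only the entrance state, the current state, the past rewards, and the transitions from the start of the block onward. Algorithm~\ref{alg:block} is therefore a \((w,0)\)-learner. The function \(U_k\) includes the stability cost of the updates, as do the regularized values of \citet{lta} and the bonus of \citet{scm}. This cost is then paid only along the learner's own trajectory, where it totals \(O(\eta H^2)\) per episode for any number of blocks.

\begin{theorem}[Upper bound]\label{thm:upper}
For all \(H,S,A,K,w\) and \(b\),
\[
\Rmm_{w,b}\le H\sqrt{2K\min\bigl\{H\log A,\ \lceil L\rceil\log(SA)\bigr\}}.
\]
\end{theorem}

The proof appears in Appendix~\ref{apx:upper}. The first term is the rate of \citet{scm}, and the case \(L=1\) is the rate of \citet{zimin}. Together with Theorem~\ref{thm:lower}, this determines the optimal regret.

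\begin{theorem}[Optimal regret with look-back]\label{thm:char}
Fix \(\varepsilon\in(0,1)\) and let \(H\) be sufficiently large in terms of \(\varepsilon\). Suppose that \(L\ge16\), \(\log S\ge\log^4H\), \(A\le\min\{S,e^H\}\), \(b\le S^{1-\varepsilon}\) and \(K\ge H^3\log A\). Then
\[
H^{-3/\log\log H}\,\Phi\le\Rmm_{w,b}\le2\Phi,
\qquad\text{where}\quad
\Phi=H\sqrt{K\min\Bigl\{H\log A,\ \frac{H}{w+1}\log(SA)\Bigr\}}.
\]
\end{theorem}

The proof appears in Appendix~\ref{apx:params}. When \(L<16\), Theorem~\ref{thm:upper} already gives the O-REPS rate up to a constant.

\subsection{Advice}

The exponent in the condition \(b\le S^{1-\varepsilon}\) cannot be raised to one. Suppose that \(b\ge S\lceil\log_2A\rceil\). The advice function can compute the O-REPS policy, use the seed to sample one action independently at every state, and send the resulting deterministic policy. Each state is visited at most once in an episode, so the sampled policy has the same expected value as the O-REPS policy. Hence \(\Rmm_{0,b}=O(H\sqrt{K\log(SA)})\). For two actions, improving on the exponent \(3/2\) therefore takes nearly as many bits as writing down a whole policy.

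\section{Discussion}

The reduction of \citet{scm} takes a downstream-dependent known-dynamics guarantee as its input. Corollary~\ref{cor:dd} shows that VOPO already supplies the best possible horizon exponent for that input. Our theorems concern this known-dynamics problem and are not lower bounds for unknown dynamics. In particular, the Profiles argument also lets a policy depend on \(\widetilde O(SA)\) bits of visit counts. This is just above our advice threshold, and we do not exclude an algorithm that learns about upstream layers from those counts.

Two questions remain. First, our polynomial separation uses quasi-polynomially many states, because the state stores a stack of words. For \(S=\operatorname{poly}(H)\) we prove only a super-polylogarithmic separation, and we do not know whether shared randomness can achieve \(H^{1+o(1)}\sqrt K\) there. Second, our learners remember at most \(w\) earlier states of the current episode. A learner that remembers its whole trajectory could identify the left word in our construction, and the cost of downstream dependence for such learners is open.

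\appendix

\section{General Lemmas}

\subsection{Concentration}

We use Hoeffding's lemma: if \(Y\) takes values in an interval of length \(c\), then \(\log\E e^{\lambda(Y-\E Y)}\le\lambda^2c^2/8\). The following consequence is standard \citep{blm}.

\begin{lemma}\label{lem:max}
Let \(Z_1,\dots,Z_N\) be mean-zero functions of the same \(R\) independent random variables. Suppose that changing one variable changes each \(Z_i\) by at most \(c\). Then \(\E\max_iZ_i\le c\sqrt{R\log(N)/2}\).
\end{lemma}
\begin{proof}
Applying Hoeffding's lemma to the Doob martingale of \(Z_i\) gives \(\log\E e^{\lambda Z_i}\le\lambda^2Rc^2/8\). By Jensen's inequality, for every \(\lambda>0\),
\[
\E\max_iZ_i\le\frac1\lambda\log\sum_i\E e^{\lambda Z_i}\le\frac{\log N}\lambda+\frac{\lambda Rc^2}8.
\]
Take the infimum over \(\lambda\).
\end{proof}

\subsection{Tournaments}

The next lemma rests on the score inequalities of \citet{landau}.

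\begin{lemma}\label{lem:tournament}
Let \(X\) be a set of size \(N\), and let \(\phi:X^2\to[0,1]\) satisfy \(\phi(x,x')+\phi(x',x)=1\) for all \(x,x'\). Then \(p(x)=\frac1N\sum_{x'}\phi(x,x')\) is positive, and
\[
\frac1N\sum_x\log p(x)\ge-1.
\]
\end{lemma}
\begin{proof}
Sort the values of \(p\) as \(p_1\le\dots\le p_N\), and put \(\theta_i=(i-\frac12)/N\). The sum of \(\phi\) over all ordered pairs from a set of size \(j\) is \(j^2/2\). Hence
\[
\sum_{i\le j}p_i\ge\frac{j^2}{2N}=\sum_{i\le j}\theta_i.
\]
In particular \(p_1>0\), and \(E_j\coloneqq\sum_{i\le j}(\theta_i-p_i)\le0\) for every \(j\). Concavity of the logarithm and summation by parts give
\[
\sum_i(\log\theta_i-\log p_i)\le\sum_i\frac{\theta_i-p_i}{p_i}
=\sum_{j<N}E_j\Bigl(\frac1{p_j}-\frac1{p_{j+1}}\Bigr)+\frac{E_N}{p_N}\le0.
\]
By concavity again, \(\frac1N\sum_i\log\theta_i\ge\int_0^1\log x\,dx=-1\).
\end{proof}

\subsection{Trees}

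\begin{lemma}\label{lem:tree}
For all integers \(m,u\ge1\), there is an \((m,t,u)\)-tree with \(1\le t\le u(m+1)^{1/u}\).
\end{lemma}
\begin{proof}
Let \(\rho=\lceil(m+1)^{1/u}\rceil\ge2\), and let \(\mathcal T_0\) be a single leaf. To form \(\mathcal T_j\), join \(\rho-1\) nodes in a path of right edges. Give each of them a copy of \(\mathcal T_{j-1}\) as its left subtree, and give the last one a further copy as its right subtree.

The tree \(\mathcal T_u\) has \(\rho^u\ge m+1\) leaves, depth \(t=u(\rho-1)\), and at most \(u\) left edges on each path. Deleting two sibling leaves reduces the number of leaves by one and preserves both bounds. Repeat until \(m+1\) leaves remain.
\end{proof}

\section{Analysis of the Hard Instance}\label{apx:hard}

Throughout this appendix, the learner and an episode \(k\) of phase \((i,\ell)\) are fixed as in Section~\ref{sec:episode}. The past noise consists of the noise variables of episodes \(1,\dots,k-1\).

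\subsection{From Hits to Regret}

\begin{lemma}\label{lem:hits}
Inequality \eqref{eq:hits} holds.
\end{lemma}
\begin{proof}
Condition on the seed, the secrets and the past noise. This fixes \(\alpha_k\), \(\pi_k\) and \(\pi^\star\), while \(\xi_k\) keeps its stated distribution. For \(\pi\in\{\pi_k,\pi^\star\}\), the conditional mean of \(V_k^\pi\) is
\[
H-\E_\pi[\text{number of penalties}]-H_0\Bigl(\frac12+\Delta\Pr\nolimits_\pi[\text{hit}]\Bigr).
\]
The comparator is never penalized, and \(H_0\Delta\le1\). So the conditional mean of \(V_k^{\pi^\star}-V_k^{\pi_k}\) is at least
\[
H_0\Delta\bigl(\Pr\nolimits_{\pi_k}[\text{penalty or hit}]-\Pr\nolimits_{\pi^\star}[\text{hit}]\bigr).
\]
Run \(\pi_k\) and the real process for \(\alpha_k\) with the same randomness. They agree unless \(\pi_k\) is penalized. Therefore \(\Pr_{\pi_k}[\text{penalty or hit}]\ge J^{\alpha_k}\ge\min_\alpha J^\alpha\).

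It remains to show that \(\E\Pr_{\pi^\star}[\text{hit}]\le1/B\). Fix the lane \(j\), consider track \(i\), and let \(v\) be the node of \(\cO\) closest to the root. Under \(\pi^\star\), the word produced by \(\Run(v)\) is \((z,x+F_{v^+}(z))\), where \(x\) is the word produced by \(\Run(v^+)\). The word \(x\) does not depend on \(F_{v^+}\). Averaging over \(z\) and \(F_{v^+}\), the word at \(v\) is thus uniform on \(X_v\), given all other secrets.

The path from the root to \(v\) consists of right edges, so the comparator carries this word to the root. The map \(\chi^j\) first undoes the masks added on the way, recovering the word at \(v\). It then applies the unmasking maps of the nodes on the path from \(v^-\) to \(\ell\). These maps do not involve \(F_{v^+}\), and each sends the uniform distribution to the uniform distribution. The result equals \(y^j\) with probability \(1/|X_\ell|\le1/B\).
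\end{proof}

\subsection{Change of Dynamics}

\begin{lemma}\label{lem:sim}
Inequality \eqref{eq:sim} holds.
\end{lemma}
\begin{proof}
Regard each \Select{} as a single step. Both processes are then Markov chains. Their kernels can differ only at the \(2m\) \Mask{} steps and the \(m\) \Shuffle{} steps.

For such a step \(\tau\), let \(P_\tau\) and \(\widetilde P_\tau\) be the real and ideal kernels. Let \(f_\tau^\alpha(s)\in[0,1]\) be the probability of a hit in the ideal process, started from state \(s\) just after step \(\tau\). Replacing the ideal kernels by the real ones, one at a time from first to last, gives
\[
\widetilde J^\alpha-J^\alpha=\sum_\tau\sum_s\nu_\tau^\alpha(s)\,\bigl((\widetilde P_\tau-P_\tau)f_\tau^\alpha\bigr)(s),
\]
where \(\nu_\tau^\alpha\) is the distribution of the real process just before step \(\tau\). This distribution gives mass \(1/M\) to each lane. Hence
\begin{equation}\label{eq:hybrid}
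\max_\alpha\bigl(\widetilde J^\alpha-J^\alpha\bigr)\le\sum_\tau\ \max_{\alpha,s^1,\dots,s^M}\ \frac1M\sum_{j=1}^M\bigl((\widetilde P_\tau-P_\tau)f_\tau^\alpha\bigr)(s^j),
\end{equation}
where \(s^j\) ranges over the states of lane \(j\) just before step \(\tau\).

Fix \(\tau\). Condition on the seed, the past noise, and all secrets except the hidden tables used at step \(\tau\). This determines \(\widetilde P_\tau\). It also determines every function \(f_\tau^\alpha\), for the following reasons.
\begin{itemize}
\item Each table is used by the dynamics at exactly one step.
\item By (I1) and (I2), the kernels \(\pi_v^\alpha\) of later steps do not depend on the hidden tables of step \(\tau\).
\item The overwritten bits and the definition of a hit involve no hidden table.
\end{itemize}

By (I2), the remaining randomness consists of at most \(MdB\) independent uniform table entries. Each track reads one entry of its own table, so the conditional mean of \(P_\tau\) is \(\widetilde P_\tau\). Every average in \eqref{eq:hybrid} therefore has conditional mean zero. A given entry is read only in its own lane, and there with probability \(1/B\). Changing it changes each average by at most \(1/(MB)\).

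Since \(b\le M\), the maximum is over at most \(2^bn^M\le n^{2M}\) averages. By Lemma~\ref{lem:max}, its expectation is at most
\[
\frac1{MB}\sqrt{MdB\cdot M\log n}=d(t+2)\sqrt{\frac{\log B}B}\le d(t+2)B^{-1/4}\le\frac{e^{-u}}{48m}.
\]
The first inequality uses \(\log B\le\sqrt B\), and the second uses \eqref{eq:params}. Summing over the \(3m\) steps proves the lemma.
\end{proof}

\subsection{The Ideal Process}

Let \(\cH\) be the \(\sigma\)-algebra generated by the seed, the past noise, and all secrets except the current targets \(y^1,\dots,y^M\).

\begin{lemma}\label{lem:survive}
There are \(\cH\)-measurable functions \(W_j^\alpha:X_\ell\to(0,1]\) such that
\[
\widetilde J^\alpha\ge\frac1M\sum_{j=1}^MW_j^\alpha(y^j)
\qquad\text{and}\qquad
\frac1{|X_\ell|}\sum_{y\in X_\ell}\log W_j^\alpha(y)\ge-u
\]
for every \(\alpha\) and \(j\).
\end{lemma}
\begin{proof}
Fix \(\alpha\) and the lane \(j\), and condition on \(\cH\). For \(v\in\cO\), the step \(\Select(v)\) comes after \(\Push(\ell)\). By (I1) and (I2), the kernel \(\pi_v^\alpha\) is therefore \(\cH\)-measurable.

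In the ideal process, a \Mask{} with a hidden table outputs a uniform word whatever its input is. We may thus generate the dynamics from the following independent uniform draws: a nonce for each \Mask{} with a table that is not hidden, an output word for each other \Mask, a nonce for each \Shuffle, and an order bit for each \Shuffle{} with a hidden table. Call the following draws of track \(i\) \emph{special}:
\begin{itemize}
\item the \emph{path nonces}, used by the masks on the path from \(\ell\) to the root;
\item for each \(v\in\cO\), the output \(\widetilde x_v\) of \(\Mask(v^+)\) and the order bit \(\beta_v\) of \(\Shuffle(v)\).
\end{itemize}
These draws exist because the nodes on the path are exposed, while \(F_{v^+}\) and \(\sigma_v\) are hidden for \(v\in\cO\).

\emph{Step 1: the rest of the state carries no signal.}
For \(v\in\cO\), let \(\kappa_v\) be the state at the start of \(\Select(v)\), with the two words of the menu of track \(i\) removed. We claim that \(\kappa_v\) is determined by \(\cH\) and the draws that are not special. In particular, it depends neither on the targets nor on the learner's actions.
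\begin{itemize}
\item In a track \(i'<i\), every internal node is closed. All selection bits are overwritten, so the stack is determined by that track's secrets and nonces.
\item In a track \(i'>i\), every table is hidden. A word produced at a non-root node is masked in the very next step. At the start of a \Select, the stack therefore consists of fresh output words and a fresh nonce, with the menu arranged by a fresh order bit.
\item In track \(i\), the nonce of the menu is not special. Each word below the menu is the masked word of the left child of an ancestor that has \(v\) in its right subtree. All leaves under such a child precede \(\ell\), so all nodes of its subtree are exposed and all internal ones are closed. Its masked word is determined by earlier leaf words, tables, and nonces off the path.
\end{itemize}

\emph{Step 2: the survival probability is a product.}
Suppose that the target is \(y\). For \(v\in\cO\), let \(x_v\in X_v\) be the result of applying to \(y\) the masks on the path from \(\ell\) up to and including \(v^-\), using the path nonces. At closed ancestors of \(\ell\), the process always keeps the word that comes from \(\ell\)'s side. So if it has selected the left word at all earlier nodes of \(\cO\), the menu at \(v\) holds \(x_v\) in position \(\beta_v\) and \(\widetilde x_v\) in the other position.

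Let \(g_v(a\mid\kappa,c_0,c_1)\) be the probability under \(\pi_v^\alpha\) that the bit of track \(i\) equals \(a\), when that track's menu holds the words \(c_0,c_1\) and the rest of the state is \(\kappa\). Define
\[
\phi_{v,\kappa}(x,x')=\frac{g_v(0\mid\kappa,x,x')+g_v(1\mid\kappa,x',x)}2,
\qquad
p_v(\kappa,x)=\frac1{|X_v|}\sum_{x'\in X_v}\phi_{v,\kappa}(x,x').
\]
Condition on the path nonces and on the draws that are not special. This fixes all \(\kappa_v\) and \(x_v\). The pair \((\widetilde x_v,\beta_v)\) is still uniform, and it is first used after the selections at all earlier nodes of \(\cO\). Given that those selections were all left, the selection at \(v\) is therefore left with probability \(p_v(\kappa_v,x_v)\).

If all selections in \(\cO\) are left, then \(\chi^j\) maps the final word to \(y\), which is a hit. The probability of a hit in lane \(j\) is thus at least \(W_j^\alpha(y^j)\), where
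\[
W_j^\alpha(y)=\E_{\mathrm{draws}}\prod_{v\in\cO}p_v(\kappa_v,x_v).
\]
This function of \(y\) is \(\cH\)-measurable.

\emph{Step 3: the geometric mean.}
Now let \(y\) be uniform on \(X_\ell\) and independent of the draws. Each mask is a bijection of the pair (nonce, word). Hence \(x_v\) is uniform on \(X_v\), and by Step 1 it is independent of \(\kappa_v\). Moreover, \(\phi_{v,\kappa}(x,x')+\phi_{v,\kappa}(x',x)=1\). Lemma~\ref{lem:tournament} gives \(p_v>0\) and \(\E\log p_v(\kappa_v,x_v)\ge-1\). By Jensen's inequality,
\[
\E_y\log W_j^\alpha(y)\ge\sum_{v\in\cO}\E\log p_v(\kappa_v,x_v)\ge-|\cO|\ge-u.\qedhere
\]
\end{proof}

It remains to account for what the noise and the advice reveal about the targets.

\begin{lemma}\label{lem:posterior}
Inequality \eqref{eq:ideal} holds.
\end{lemma}
\begin{proof}
Let \(k'\) range over the \(T'<T\) earlier episodes of the current phase, and put
\[
\lambda_j(y)=\prod_{k'}\bigl(1+2\Delta(2\xi_{k'}^j(y)-1)\bigr).
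\]
The noise of earlier phases does not depend on the current targets. By Bayes' rule, given \(\cH\) the targets are independent, and \(y^j\) has distribution proportional to \(\lambda_j\).

Let \(\bar\lambda_j\) and \(G_j\) be the arithmetic and geometric means of \(\lambda_j\) over \(X_\ell\). The AM--GM inequality and Lemma~\ref{lem:survive} give, for every \(\alpha\),
\begin{equation}\label{eq:amgm}
\E\bigl[W_j^\alpha(y^j)\mid\cH\bigr]=\frac1{\bar\lambda_j}\cdot\frac1{|X_\ell|}\sum_y\lambda_j(y)W_j^\alpha(y)\ge e^{-u}\,\frac{G_j}{\bar\lambda_j}.
\end{equation}
Let \(\E_0\) denote expectation when the variables \(\xi_{k'}^j(y)\) are independent fair bits. Their true joint law has density \(\bar\lambda_j\) with respect to this one. Therefore
\begin{equation}\label{eq:null}
\E\frac{G_j}{\bar\lambda_j}=\E_0G_j\ge\exp(\E_0\log G_j)=(1-4\Delta^2)^{T'/2}\ge\Bigl(1-\frac1{4T}\Bigr)^{T}\ge\frac34.
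\end{equation}
Finally, apply Lemma~\ref{lem:max} conditionally on \(\cH\), with the \(M\) targets as the independent variables:
\begin{equation}\label{eq:advice}
\E\max_\alpha\frac1M\sum_{j=1}^M\Bigl(\E\bigl[W_j^\alpha(y^j)\mid\cH\bigr]-W_j^\alpha(y^j)\Bigr)\le\sqrt{\frac{b\log2}{2M}}\le\frac{e^{-u}}8.
\end{equation}
The right-hand side of \eqref{eq:amgm} does not depend on \(\alpha\). Combining \eqref{eq:amgm}--\eqref{eq:advice} with Lemma~\ref{lem:survive} gives \(\E\min_\alpha\widetilde J^\alpha\ge(\frac34-\frac18)e^{-u}\).
\end{proof}

\section{Choice of Parameters}\label{apx:params}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take
\[
m=\lfloor L/16\rfloor,\qquad d=\min\bigl\{(w+1)\lfloor\log_2A\rfloor,\ \lfloor\Lambda/\Gamma\rfloor\bigr\},
\]
and the tree of Lemma~\ref{lem:tree}. Both \(m\) and \(d\) are at least one. The first two conditions in \eqref{eq:assume} are immediate. The last follows from \(dm\le(H/16)\log_2A\le H\log A\).

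To count the states, note that \(t+2\le3uL^{1/u}\le3L^2\), \(e^u\le L\), \(m\le L\) and \(d\le\Lambda\). Since \(L\ge16\),
\[
B\le2(144L^4\Lambda)^4\le(L\Lambda)^{24},
\qquad
\frac M{b+1}\le65L^2\le L^4.
\]
It follows that
\[
\log\frac{Mn}{b+1}\le4\log L+d\cdot9u^2L^{2/u}\cdot24\log(L\Lambda)\le d\,\Gamma\le\Lambda.
\]
Thus \(HMn\le S\), and Theorem~\ref{thm:generic} applies. Using \(\lfloor x\rfloor\ge x/2\) for \(x\ge1\),
\[
dm\ge\frac1{64}\min\Bigl\{H\log A,\ \frac{L\Lambda}\Gamma\Bigr\}.
\]
The theorem follows because \(23\cdot8\le200\).
\end{proof}

In the next two proofs we use the following observation. If \(b\le S^{1-\varepsilon}\), \(\Lambda\le\frac\varepsilon2\log S\) and \(2H\le S^{\varepsilon/2}\), then \((b+1)He^\Lambda\le S\). The condition \(2H\le S^{\varepsilon/2}\) holds for large \(H\) whenever \(\log S\ge\log^4H\).

\begin{proof}[Proof of Theorem~\ref{thm:char}]
The upper bound follows from Theorem~\ref{thm:upper} and \(\lceil L\rceil\le2L\). For the lower bound, take
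\[
u=\Bigl\lceil\frac{2\log L}{\log\log H}\Bigr\rceil,\qquad
\Lambda=\min\Bigl\{\frac\varepsilon2\log S,\ H^2\Bigr\}.
\]
For large \(H\) we have \(u\le\log L\), since \(\log L\ge2\). Also \(L^{2/u}\le\log H\) and \(\log(L\Lambda)\le3\log H\). Thus
\[
1\le\Gamma=O\Bigl(\frac{\log^4H}{(\log\log H)^2}\Bigr),
\]
which is at most \(\Lambda\) for large \(H\). So Theorem~\ref{thm:lower} applies.

If \(\Lambda=H^2\), then \(L\Lambda\ge H\log A\), because \(A\le e^H\). Otherwise \(\Lambda\ge\frac\varepsilon4\log(SA)\), because \(A\le S\). In both cases
\[
\Rmm_{w,b}\ge\frac{e^{-u}}{200}\sqrt{\frac\varepsilon{4\Gamma}}\;\Phi.
\]
Here \(e^{-u}\ge e^{-1}H^{-2/\log\log H}\), and \(\Gamma\) is polylogarithmic in \(H\). The factor in front of \(\Phi\) is therefore at least \(H^{-3/\log\log H}\) for large \(H\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dd}]
For (a), take \(L=H\), \(u=\lceil4/\varepsilon\rceil\) and \(\Lambda=\frac\varepsilon2H^\varepsilon\log A\le H^2\). Then \(\Gamma\le660u^2H^{\varepsilon/2}\log H\). For large \(H\) we have \(u\le\log L\), \(\log S\ge\log^4H\) and \(\Lambda/\Gamma\ge2\log A\ge1\). Theorem~\ref{thm:lower} gives \(\Rmm_{0,b}\ge\frac{e^{-u}}{200}\sqrt{H^3K\log A}\), and Theorem~\ref{thm:upper} gives the matching upper bound.

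Part (b) is Theorem~\ref{thm:char} with \(w=0\) and \(A=2\).

For (c), let \(L_0=\exp(c_0\log^{1/3}H)\) for a small universal \(c_0>0\). Choose \(w+1=\lfloor H/L_0\rfloor\), so that \(L_0\le L\le2L_0\). Take \(b=0\), \(\Lambda=\log H\) and \(u=\lceil\frac14\log L\rceil\). For large \(H\), we have \(L^{2/u}\le e^8\) and \(\log(L\Lambda)\le2\log L\). Hence \(\Gamma=O(\log^3L)\), which is at most \(\Lambda\) if \(c_0\) is small enough. Since \(L\le H\log2\) for large \(H\), Theorem~\ref{thm:lower} gives
\[
\Rmm_{0,0}\ge\Rmm_{w,0}\ge\frac{e^{-u}}{200}H\sqrt{KL}\ge\frac{L^{1/4}}{200e}H\sqrt K.\qedhere
\]
\end{proof}

\section{Analysis of Blockwise O-REPS}\label{apx:upper}

\begin{lemma}\label{lem:penalty}
For every Markov policy \(\pi\), Algorithm~\ref{alg:block} satisfies
\[
\sum_{k=1}^K\bigl(V_k^\pi-U_k(s_1)\bigr)\le\frac{2\lceil L\rceil\log(SA)}\eta.
\]
If \(w=0\), then \(\log(SA)\) may be replaced by \(\log A\).
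\end{lemma}
\begin{proof}
Fix a block \(I\) and a state \(s\) in its first layer. The entropy has infinite slope at zero, so all iterates are positive on the retained coordinates. First-order optimality of \(q_{k+1}^s\) and the three-point identity for Bregman divergences give, for every \(q\in\cQ_s\),
\begin{equation}\label{eq:three}
\langle q,r_k\rangle+\langle q_{h_I},PU_k\rangle-U_k(s)\le\frac{D(q,q_k^s)-D(q,q_{k+1}^s)}\eta.
\end{equation}
The weights in \(\psi\) sum to at most two, and \(q_1^s\) minimizes \(\psi\). Hence
\[
D(q,q_1^s)\le\psi(q)-\psi(q_1^s)\le2\log(SA).
\]
If \(w=0\), then \(\cQ_s\) is the simplex over \(\cA\), and the bound improves to \(2\log A\).

Apply \eqref{eq:three} to the element of \(\cQ_s\) generated by \(\pi\). Multiply by the probability that \(\pi\) visits \(s\), and sum over \(s\) and over the blocks. The terms involving \(U_k\) cancel between consecutive blocks, so the left-hand side becomes \(V_k^\pi-U_k(s_1)\). The right-hand side telescopes over \(k\), and the visit probabilities sum to one in each of the \(\lceil L\rceil\) blocks.
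\end{proof}

\begin{lemma}\label{lem:stability}
For every \(k\), \(U_k(s_1)\le V_k^{\pi_k}+\eta H^2/4\).
\end{lemma}
\begin{proof}
Fix a block \(I\) and a state \(s\) in its first layer, and write \(q=q_k^s\). The objective defining \(U_k(s)\) is a sum of one reward term for each layer and one continuation term, each with its own divergence. Maximize each term separately over all distributions. The Gibbs variational formula gives
\begin{align*}
U_k(s)&\le\sum_{h\in I}\frac{\log\langle q_h,e^{\eta(w+1)r_k}\rangle}{\eta(w+1)}+\frac1\eta\log\langle q_{h_I},e^{\eta PU_k}\rangle\\
&\le\langle q,r_k\rangle+\frac{\eta(w+1)|I|}8+\frac1\eta\log\langle q_{h_I},Pe^{\eta U_k}\rangle.
\end{align*}
The second line uses Hoeffding's lemma for the sum and Jensen's inequality for the last term. That term is zero in the last block.

Let \(Y\) be the sum of \(\langle q_k^s,r_k\rangle\) over the states \(s\) at which the learner's trajectory enters the blocks. Then \(0\le Y\le H\) and \(\E Y=V_k^{\pi_k}\). The entrance states form a Markov chain, and the last term above is an expectation over its next state. Exponentiating and iterating over the blocks yields
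\[
U_k(s_1)\le\frac{\eta(w+1)H}8+\frac1\eta\log\E e^{\eta Y}\le\frac{\eta(w+1)H}8+V_k^{\pi_k}+\frac{\eta H^2}8,
\]
again by Hoeffding's lemma. Since \(w+1\le H\), the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:penalty} and~\ref{lem:stability},
\[
\mathrm{Regret}_K\le\frac{2\lceil L\rceil\log(SA)}\eta+\frac{\eta H^2K}4.
\]
Optimizing \(\eta\) gives \(H\sqrt{2K\lceil L\rceil\log(SA)}\). Running the algorithm with blocks of one layer instead gives \(H\sqrt{2KH\log A}\). Both versions are \((w,b)\)-learners.
\end{proof}

\end{document}
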